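\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\qv}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Root-$n$ Inference for High-Dimensional Time-Varying Coefficients in Diffusion Models: A Sharp Sparsity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
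\maketitle

\begin{abstract}
We study the integrated coefficient in a high-dimensional regression between It\^o processes observed $n$ times. The coefficient is itself an It\^o process and lies in an $\ell_\delta$-ball with sparsity level $s_p$, where $\delta\in[0,1)$. The available error bounds for this model are no better than $n^{-(2-\delta)/4}$, and they do not yield a limit distribution. We construct predictable weights that balance the covariates on long blocks, and we correct the remaining imbalance with a Dantzig selector that links each block to the next. We name the result the Balanced Online Linked Dantzig (BOLD) estimator. Let $L=\log(np)$ and $\rho_n=\sqrt n\,s_p(L/n)^{(2-\delta)/(3-\delta)}$, and suppose that drift and leverage satisfy a continuity condition. If $\rho_n$ is bounded, BOLD attains the minimax rates $\sqrt{L/n}$ in max norm and $s_p(L/n)^{(1-\delta)/2}$ in $\ell_1$ norm. If $\rho_n\to0$, it obeys a feasible central limit theorem with the fixed-dimensional variance. The volatility may be rough, and its inverse needs only a bounded $\ell_1$ norm. For $p\ge n$, a lower bound shows that these conditions on $\rho_n$ are necessary for root-$n$ estimation and for centered asymptotic normality, respectively.
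\end{abstract}

\section{Introduction}

Regression with more covariates than observations is well understood when the coefficient is sparse and constant. The LASSO \citep{tibshirani} and the Dantzig selector \citep{candes} are the standard estimators, and the minimax rates over $\ell_\delta$-balls are known \citep{ye,raskutti}. Debiasing gives confidence intervals for single coefficients \citep{zhang,geer,javanmard}, and \citet{caiguo} determined how much sparsity such intervals require.

In high-frequency finance, coefficients move over time, and the usual target is their time integral. With a fixed number of factors, aggregated local least squares is root-$n$ consistent and asymptotically mixed normal \citep{mykland,ait}. \citet{kim} introduced the high-dimensional version of this problem. They assume that the coefficient lies in an $\ell_\delta$-ball with level $s_p$, and that the rows of the inverse volatility matrix lie in an $\ell_q$-ball with level $s_{\omega,p}$. Their TED procedure has max norm error $O(b_n)$ before thresholding and $\ell_1$ error $O(s_pb_n^{1-\delta})$ after it, where
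\begin{equation}\label{bn}
b_n=s_p^{2-\delta}\Big(\frac{\log p}{\sqrt n}\Big)^{1-\delta/2}+s_ps_{\omega,p}\Big(\frac{\log p}{\sqrt n}\Big)^{1-q/2}+\frac{s_p(\log p)^{3/2}}{\sqrt n}.
\end{equation}
They leave inference open, because their remainder is not smaller than their martingale term. \citet{shin} allow heavy tails and remove the term involving $q$. Their max norm rate is
\[
s_p^{2-\delta}n^{-(2-\delta)/4}(\log p)^{(5-3\delta)/4}+s_pn^{-1/2}(\log p)^{3/2}.
\]
Both bounds are polynomially slower than $n^{-1/2}$ whenever $\delta>0$, and both exceed $s_p^2n^{-1/2}\log p$ when $\delta=0$. In related work, \citet{shinnoise} treat microstructure noise, \citet{chen} test whether a block of covariates is irrelevant, and \citet{zhu} screens the spot support. \citet{kolokolov} prove a central limit theorem in fixed dimension, and an oracle property when a fixed number of covariates is relevant and all other coefficients vanish.

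In this paper, we show that the parametric rate is attainable for every $\delta<1$, and we find exactly how large $s_p$ may be. With $L=\log(np)$, the deciding quantity is
\begin{equation}\label{rho}
\rho_n=\sqrt n\,s_p\,(L/n)^{(2-\delta)/(3-\delta)}.
\end{equation}
If $\rho_n=O(1)$, our estimator replaces $b_n$ by $\sqrt{L/n}$, which is optimal even for constant coefficients. If $\rho_n\to0$, it gives confidence intervals with the same asymptotic variance as in fixed dimension. For $p\ge n$, we prove that a single integrated coefficient can be estimated at rate $n^{-1/2}$ if and only if $\rho_n=O(1)$. Under exact sparsity, the threshold is $s_p\asymp n^{1/6}L^{-2/3}$. These results drop the $\ell_q$ condition and allow any H\"older exponent for the volatility. They add a continuity condition on drift and leverage. Without that condition, and under the assumptions of \citet{kim} alone, a simpler version of the estimator still has error $o(b_n)$.

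The method builds on several known ideas. Debiasing by balancing the covariates is due to \citet{zhang} and \citet{javanmard}. Predictable debiasing weights were developed by \citet{deshpande18,deshpande23}, and lagged pilot estimators are used by \citet{shin} and \citet{mies}. Our weights follow the exponentiated gradient update of \citet{kivinen}. The use of online updates to keep cumulative biases small appears in \citet{noarov} and \citet{angelopoulos}. The lower bound is a time-varying version of the Gaussian mixtures in \citet{ren} and \citet{caiguo}. The sharp threshold comes from two further uses of the It\^o structure of the coefficient. First, summation by parts turns the effect of its variation into a stochastic integral, provided that each block is corrected with the average coefficient of the \emph{next} block. Second, local time at zero limits how fast its support can move.

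Section \ref{sec2} describes the model. Section \ref{sec3} presents the estimator, its asymptotic properties, and the lower bounds. Section \ref{sec4} concludes, and the Appendix contains the proofs.

\section{The model set-up}\label{sec2}

We work with the model of \citet{kim}. On a filtered probability space, the response $Y_t$, the covariate $X_t\in\mathbb R^p$, and the coefficient $\beta_t\in\mathbb R^p$ satisfy, for $t\in[0,1]$,
\begin{equation}\label{model}
\begin{aligned}
dY_t&=\beta_t^\top dX_t+dZ_t,& dX_t&=\mu_t\,dt+\sigma_t\,dB_t,\\
dZ_t&=\nu_t\,dW_t,& d\beta_t&=\mu_{\beta,t}\,dt+\nu_{\beta,t}\,dW^\beta_t.
\end{aligned}
\end{equation}
Here $B$, $W$, and $W^\beta$ are Brownian motions for the filtration $(\mathcal F_t)$, and all integrands are predictable. The processes $B$ and $W$ are independent, and no other independence is assumed. In particular, the volatilities may react to past values of $X$, $Z$, and $\beta$. We write
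\[
\Sigma_t=\sigma_t\sigma_t^\top,\qquad \Omega_t=\Sigma_t^{-1},\qquad \Sigma_{\beta,t}=\nu_{\beta,t}\nu_{\beta,t}^\top,\qquad \Gamma_{jlt}=d\qv{\beta_j,X_l}_t/dt.
\]
We call the matrix $\Gamma_t$ the leverage, and take a predictable version with $\Gamma_{jlt}^2\le\Sigma_{\beta,jjt}\Sigma_{llt}$.

We observe $(X,Y)$ at $t_i=i/n$, $i=0,\dots,n$. The target is $I\beta=\int_0^1\beta_t\,dt$. For a fixed $\delta\in[0,1)$ and some $s_p\ge1$, we assume
\begin{equation}\label{sparse}
\sup_t\sum_{j=1}^p|\beta_{jt}|^\delta\le s_p\quad\text{and}\quad\sum_{j=1}^p|I\beta_j|^\delta\le s_p\quad\text{a.s.},
\end{equation}
with $0^0=0$. The locations of the large coefficients may be random and may change with $t$. The dimension, the sparsity level, and all processes may depend on $n$.

\section{High-dimensional high-frequency inference}\label{sec3}

\subsection{Estimation procedure}

For a vector or matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_1$ is the largest absolute column sum. Let $e_j$ be the $j$th unit vector, $\bI$ the identity matrix, $\omega_t^j=\Omega_te_j$, and $|x|_t^2=x^\top\Sigma_tx$. Let $\Delta_iA=A_{t_i}-A_{t_{i-1}}$, and put
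\[
\eps_n=\sqrt{L/n},\qquad r_n=(L/n)^{1/(3-\delta)},\qquad h_n=r_n^{1-\delta}.
\]
Then $r_n\sqrt{h_n}=\eps_n$ and $\rho_n=s_p\sqrt{h_nL}$. The constants $K$ and $\alpha$ are those of Assumption \ref{a1} below. Constants $c$ and $C$ depend only on $K$, $\alpha$, $\delta$, the tuning constants, and the exponent $a$ in the probability bounds.

We start from a lagged version of the CLIME estimator \citep{clime}. For a window $k_n$ and $i>k_n$, let $\hat\Sigma_i=(n/k_n)\sum_{i'=i-k_n}^{i-1}\Delta_{i'}X\Delta_{i'}X^\top$ and
\begin{equation}\label{pilot}
\hat\omega_i^j=\arg\min\|\omega\|_1\quad\text{s.t.}\quad\|\hat\Sigma_i\omega-e_j\|_{\max}\le C_\tau\tau_n,\quad\|\omega\|_1\le K,
\end{equation}
where $\tau_n=\sqrt{L/k_n}+(k_n/n)^\alpha$. We set $\hat\omega_i^j=0$ if $i\le k_n$ or if the program is infeasible. Ties are always broken by the smallest Euclidean norm.

This pilot is too inaccurate to debias at the root-$n$ level, so we adjust it sequentially. Given $h\in[1/n,1]$, split $(0,1]$ into $m=\lfloor n/\lceil nh\rceil\rfloor$ blocks $J_b=(T_{b-1},T_b]$. Each block has $\lceil nh\rceil$ increments, except that the last also takes the remainder. Thus $h\le|J_b|\le4h$ and $m\le1/h$. Let
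\[
g=\eps_n\sqrt h,\qquad\eta=L/g,
\]
and fix a radius $R\ge1$. On block $b$, the $p\times p$ imbalance matrix $G_{b,i}$ starts from zero at $t_i=T_{b-1}$. For $t_i\in J_b$, define recursively
\begin{align}
u_i^j&=-R\,\frac{\big(\sinh\{\eta(G_{b,i-1})_{lj}\}\big)_{l=1,\dots,p}}{\sum_{l=1}^p\cosh\{\eta(G_{b,i-1})_{lj}\}},\qquad\theta_i^j=\hat\omega_i^j+u_i^j,\label{weights}\\
G_{b,i}&=G_{b,i-1}+\Delta_iX\Delta_iX^\top\Theta_i-\bI/n,\qquad\Theta_i=(\theta_i^1,\dots,\theta_i^p).\label{imb}
\end{align}
The adjustment pushes against the accumulated imbalance, and $\|u_i^j\|_1\le R$. The vectors $\hat\omega_i^j,u_i^j,\theta_i^j$ are $\mathcal F_{t_{i-1}}$-measurable. We write $\hat\omega_t^j,u_t^j,\theta_t^j$ for the predictable step processes that take these values on $(t_{i-1},t_i]$.

Let $G_b$ be the imbalance at the end of block $b$, and let
\[
U_b=\sum_{t_i\in J_b}\Theta_i^\top\Delta_iX\,\Delta_iY,\qquad\bar\beta_b=\frac1{|J_b|}\int_{J_b}\beta_t\,dt\quad(b\le m),\qquad\bar\beta_{m+1}=\beta_{T_m}.
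\]
Lemma \ref{ldec} shows that $U_b$ is close to $|J_b|\bar\beta_b+G_b^\top\bar\beta_{b+1}$. We therefore estimate all block averages by one linear program over $x_1,\dots,x_{m+1}\in\mathbb R^p$:
\begin{equation}\label{lp}
(\hat\beta_b)_{b\le m+1}=\arg\min\sum_{b=1}^{m+1}\|x_b\|_1\quad\text{s.t.}\quad\max_{b\le m}\big\|U_b-|J_b|x_b-G_b^\top x_{b+1}\big\|_{\max}\le C_\lambda g.
\end{equation}
Backward substitution shows that the program is always feasible. The BOLD estimator and its thresholded version are
\begin{equation}\label{est}
\hat{I\beta}=\sum_{b=1}^m\big(U_b-G_b^\top\hat\beta_{b+1}\big),\qquad\tilde{I\beta}_j=\hat{I\beta}_j\,\mathbf 1\big(|\hat{I\beta}_j|\ge C_T\eps_n\big).
\end{equation}
The asymptotic variance and its estimator are
\begin{equation}\label{var}
V_j=\int_0^1\Omega_{jjt}\nu_t^2\,dt,\qquad\hat V_j=\sum_{b=1}^m\sum_{t_i\in J_b}|e_j^\top\hat\omega_i^j|\,\big(\Delta_iY-\hat\beta_b^\top\Delta_iX\big)^2.
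\end{equation}
Our default tuning is
\begin{equation}\label{tuning}
k_n=\lceil L^4\rceil,\qquad h=h_n,\qquad R=\sqrt{nh}/L^2.
\end{equation}

\begin{algorithm}
\caption{BOLD estimation procedure.}
\begin{algorithmic}
\State \textbf{Step 1} Compute the lagged pilots \eqref{pilot}.
\State \textbf{Step 2} On each block, run the recursion \eqref{weights}--\eqref{imb} and record $G_b$ and $U_b$.
\State \textbf{Step 3} Solve the linked Dantzig program \eqref{lp}.
\State \textbf{Step 4} Return $\hat{I\beta}$, $\tilde{I\beta}$, and $\hat V_j$ from \eqref{est}--\eqref{var}.
\end{algorithmic}
\end{algorithm}

\begin{remark}
It matters that $G_b$ multiplies the next block average. The difference $\bar\beta_{b+1}-\beta_{T_b}$ is a stochastic integral over $J_{b+1}$, and $G_b$ is known when that block starts. The difference $\bar\beta_b-\beta_{T_b}$, by contrast, may be strongly correlated with $G_b$.
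\end{remark}

\subsection{Asymptotic results}

We assume \eqref{model}--\eqref{sparse} throughout, and use the following conditions.

\begin{assumption}\label{a1}
There are constants $K\ge4$ and $\alpha\in(0,1/2]$ such that, almost surely, for all $t,v\in[0,1]$:
\begin{itemize}
\item[(a)] $\|\Sigma_t-\Sigma_v\|_{\max}\le K|t-v|^\alpha$;
\item[(b)] $\|\mu_t\|_{\max}$, $\|\beta_t\|_{\max}$, $|\nu_t|$, $\|\Sigma_t\|_{\max}$, and $\|\Omega_t\|_1$ are at most $K$;
\item[(c)] $\|\mu_{\beta,t}\|_1\le Ks_p$ and $\sum_j\Sigma_{\beta,jjt}^{1/2}\le Ks_p$;
\item[(d)] $L^{4+2/\alpha}\le Kn$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a2}
Almost surely, whenever $|t-v|\le1/n$:
\begin{itemize}
\item[(a)] $\|\mu_t-\mu_v\|_{\max}\le K\eps_n$;
\item[(b)] $\sum_j\max_l|\Gamma_{jlt}-\Gamma_{jlv}|\le Ks_p\eps_n$.
\end{itemize}
\end{assumption}

\begin{remark}
Assumption 1(a)--(d) of \citet{kim} implies Assumption \ref{a1} with $\alpha=1/2$. We do not use their condition (e) on the $\ell_q$ sparsity of $\Omega_t$, and we do not bound the largest eigenvalue of $\Sigma_t$. Assumption \ref{a2} is an addition. It holds if $\mu_t$ and $\Gamma_t/s_p$ are $1/2$-H\"older in the displayed norms. In particular, it holds when the drift is constant and $W^\beta$ is independent of $B$. Section \ref{sec:ext} gives a result that does not need it.
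\end{remark}

In Theorems \ref{t1}--\ref{t3} and \ref{t5}, $a>0$ is arbitrary and fixed. The constants $C_\tau$, $C_\lambda$, and $C_T$ are taken sufficiently large, in this order, and $n$ is sufficiently large. The first result describes the weights in terms of the pilot loss $\cD_b^j=\int_{J_b}|\hat\omega_t^j-\omega_t^j|_t^2\,dt$.

\begin{theorem}\label{t1}
Let Assumption \ref{a1} hold and $1\le R\le\sqrt{nh}/L^2$. With probability at least $1-(np)^{-a}$, for all $b$ and $j$,
\begin{equation}\label{bal}
R\max_i\|G_{b,i}e_j\|_{\max}+\int_{J_b}|u_t^j|_t^2\,dt\le C(Rg+\cD_b^j).
\end{equation}
Under the tuning \eqref{tuning}, with the same probability, $\max_{b,i}\|G_{b,i}\|_{\max}\le Cg$ and
\begin{equation}\label{close}
\max_{b,j}\int_{J_b}|\theta_t^j-\omega_t^j|_t^2\,dt\le ChL^{-3/2}.
\end{equation}
\end{theorem}

The order $g$ is that of the sampling error on one block. Thus the weights balance the covariates as well as the unknown $\Omega_t$ would. This leads to the following rates.

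\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a2} hold, let $\rho_n\le K$, and use \eqref{tuning}. With probability at least $1-(np)^{-a}$,
\[
\|\hat{I\beta}-I\beta\|_{\max}\le C\sqrt{L/n}\qquad\text{and}\qquad\|\tilde{I\beta}-I\beta\|_1\le Cs_p(L/n)^{(1-\delta)/2}.
\]
\end{theorem}

\begin{remark}
The condition $\rho_n=O(1)$ reads $s_p\lesssim n^{(1-\delta)/(6-2\delta)}L^{-(2-\delta)/(3-\delta)}$. It holds for every $\delta<1$ when $s_p$ and $\log p$ grow more slowly than any power of $n$. For $\delta=1/2$, for example, the power of $n$ in the max norm bound improves from at best $n^{-3/8}$ to $n^{-1/2}$. For $\delta=0$, the sparsity factors and the extra logarithms in \eqref{bn} disappear.
\end{remark}

For inference, let $M_t^j=\int_0^t(\omega_v^j)^\top\sigma_v\,dB_v$.

\begin{theorem}\label{t3}
Under the conditions of Theorem \ref{t2}, for any $j=j_n$,
\begin{equation}\label{expansion}
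\sqrt n(\hat{I\beta}_j-I\beta_j)=\sqrt n\sum_{i=1}^n\Delta_iM^j\Delta_iZ+O_P(\rho_n+L^{-1/4})=O_P(1).
\end{equation}
If $\rho_n\to0$, then $\hat V_j-V_j\to0$ in probability, and
\begin{equation}\label{clt}
\sqrt n\,\hat V_j^{-1/2}(\hat{I\beta}_j-I\beta_j)\xrightarrow{d}N(0,1)
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(i)] The functions $\Omega_{jjt}$ and $\nu_t$ are nonrandom, and $V_j$ is bounded away from zero.
\item[(ii)] The filtered space, the index $j$, the process $Z$, and a sequence of covariates $X_1,X_2,\dots$ do not depend on $n$. The $n$th model uses the first $p_n$ covariates, where $p_n$ is nondecreasing, and $\int_0^1\nu_t^2dt>0$ a.s.
\end{itemize}
\end{theorem}

\begin{remark}
Case (ii) allows endogenous stochastic volatility and a random limit of $V_j$. In both cases, $\hat{I\beta}_j\pm1.96(\hat V_j/n)^{1/2}$ is an asymptotic 95\% confidence interval, with no lower bound on the nonzero coefficients. The variance $V_j$ is that of aggregated local least squares in fixed dimension \citep{ait}.
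\end{remark}

We now turn to optimality. Let $\cP(s_p)$ be the class of models that satisfy \eqref{model}--\eqref{sparse} and Assumption \ref{a1}, have $\mu=0$ and $\nu_\beta=0$, and have nonrandom $\Sigma$, $\beta$, and $\nu\ge1/2$. These models satisfy Assumption \ref{a2} and fall under case (i).

\begin{theorem}\label{t4}
Let Assumption \ref{a1}(d) hold, $p\ge n$, and $4\le s_p\le h_n^{-3/4}$. There is $c>0$ such that the following statements hold, where the infima are over all estimators.
\begin{itemize}
\item[(a)] For one coordinate,
\[
\inf_{\hat T}\ \sup_{P\in\cP(s_p)}\ \max_{\pm}\ P\big\{\pm\sqrt n(\hat T-I\beta_1)\ge c\rho_n\big\}\ge\tfrac12-o(1).
\]
\item[(b)] For large $n$,
\[
\inf_{\hat T}\ \sup_{P\in\cP(s_p)}P\big\{\|\hat T-I\beta\|_{\max}\ge c\eps_n\ \text{and}\ \|\hat T-I\beta\|_1\ge cs_p\eps_n^{1-\delta}\big\}\ge\tfrac13.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (b) shows that both rates in Theorem \ref{t2} are minimax. The class $\cP(s_p)$ grows with $s_p$, and $\rho_n\to\infty$ at $s_p=h_n^{-3/4}$. Hence part (a) and Theorem \ref{t3} give two equivalences for $p\ge n$ and all $s_p\ge4$. Uniformly root-$n$ estimation of $I\beta_1$ is possible if and only if $\rho_n=O(1)$. An estimator with $\sqrt{n/V_1}(\hat T-I\beta_1)\xrightarrow{d}N(0,1)$ along every sequence of models in $\cP(s_p)$ exists if and only if $\rho_n\to0$. The models in the proof have Lipschitz $\Sigma_t$ and satisfy the stronger drift condition $\sum_j|\mu_{\beta,jt}|^\delta\le s_p$ of \citet{kim}. So the threshold does not result from our weakening of their conditions (a) and (c).
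\end{remark}

\subsection{Extension to larger sparsity and irregular drift}\label{sec:ext}

With a single block, the linear statistic $U_1=\sum_i\Theta_i^\top\Delta_iX\Delta_iY$ already improves on \eqref{bn}. It needs no restriction on $s_p$ or on the leverage. Let $b_n'=s_pL/\sqrt n$.

\begin{theorem}\label{t5}
Let Assumption \ref{a1} hold and take $h=1$. Each bound below holds with probability at least $1-(np)^{-a}$.
\begin{itemize}
\item[(a)] Under Assumption \ref{a2}(a), with $k_n=\lceil L^4\rceil$ and $R=\sqrt n/L^2$, we have $\|U_1-I\beta\|_{\max}\le Cb_n'$.
\item[(b)] Let $\alpha=1/2$ and $\sup_t\max_j\sum_l|\Omega_{jlt}|^q\le s_{\omega,p}$ a.s.\ for some $q\in[0,1]$. Put $k_n=\lceil\sqrt{nL}\rceil$,
\[
d_n=\min\{\eps_n^{1/2},\,s_{\omega,p}\eps_n^{1-q/2}\},\qquad R=\min\big\{\sqrt n/L^2,\ \max\{1,(s_pd_n\sqrt n)^{1/2}\}\big\}.
\]
Then $\|U_1-I\beta\|_{\max}\le C(b_n'+\sqrt{b_n'd_n})$.
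\end{itemize}
In either case, hard thresholding at twice the stated bound $x$ gives $\ell_1$ error at most $Cs_px^{1-\delta}$.
\end{theorem}

Part (b) applies under exactly the assumptions of Theorems 3 and 4 of \citet{kim}. There $L\asymp\log p$, so $b_n'=o(b_n)$ and $d_n=o(b_n)$, and the new bound is $o(b_n)$. Its power of $n$ is $-1/2+q/8$, compared with $-1/2+\max(\delta,q)/4$ in \eqref{bn}.

\subsection{Discussion on the tuning parameters}

The choice \eqref{tuning} does not involve $s_p$. It needs only an upper bound on $\delta$, since \eqref{sparse} with a smaller exponent implies \eqref{sparse} with exponent $\delta$ and level $Ks_p$. The blocks have length at least $(L/n)^{1/3}$, much longer than the $n^{-1/2}$ used by TED. This length balances two errors. The variation of the coefficient contributes $s_pg$, and the estimation of the block averages contributes $s_p(g/h)^{2-\delta}$. At $h=h_n$, both equal $\rho_n/\sqrt n$. The powers of $L$ in $k_n$ and $R$ are chosen for the proofs, and we have not calibrated them in finite samples.

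\section{Conclusion}\label{sec4}

We showed that a weakly sparse It\^o coefficient has an integral that can be estimated at the same rate as a constant coefficient. The BOLD estimator also provides the confidence intervals asked for by \citet{kim}. Its sparsity requirement for root-$n$ inference is necessary, including the logarithmic factor.

Some questions remain open. Above the threshold, our upper and lower bounds do not match. We do not know whether Theorems \ref{t2} and \ref{t3} can be obtained without Assumption \ref{a2}. We have also not treated jumps, heavy tails, or microstructure noise, which are covered at slower rates by \citet{kim} and \citet{shin,shinnoise}.

\appendix
\section{Proofs}

We abbreviate $s_p,\eps_n,r_n,\rho_n,\tau_n$ to $s,\eps,r,\rho,\tau$, and take $n$ large. A bound holds \emph{with high probability} (whp) if, for any prescribed $a$, its constants can be chosen so that it fails with probability at most $(np)^{-a}$. Polynomially many such bounds hold simultaneously whp. We repeatedly use $\|\beta_t\|_1\le Ks$, $\|\theta_t^j\|_1\le CR$, $|\omega_t^j|_t^2=\Omega_{jjt}\in[1/K,K]$, $\qv{X,Z}=0$, and $L^8\le Kn$.

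For $t\in(t_{i-1},t_i]$, put $\underline t=t_{i-1}$, $\bar t=t_i$, and $\tilde A_t=A_t-A_{\underline t}$. A grid interval is a set $J=(t_i,t_{i'}]$. We write $\sum_J$ for the sum over the increments in $J$, and $\qv{A}_J$ for the increment of the bracket over $J$.

\subsection{Preliminary bounds}

For a continuous local martingale $M$ with $M_0=0$ and constants $w,x>0$, the exponential supermartingale gives
\begin{equation}\label{exp}
P\big(|M_t|>w\qv M_t/2+x/w\ \text{for some }t\big)\le2e^{-x}.
\end{equation}
In particular, on $\{\qv M_1\le v\}$ we have $\sup_t|M_t|\le\sqrt{2vx}$, outside an event of probability $2e^{-x}$.

Say that a real It\^o process has \emph{size} $\kappa$ if its drift is at most $\kappa$ in absolute value and its bracket density is at most $\kappa^2$. Let $\kappa$ be nonrandom. On the event that $A$ has size $\kappa$ on $J$, and outside an event of probability $2e^{-x}$,
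\begin{equation}\label{size}
\sup_{t\in J}|A_t-A_{\inf J}|\le\kappa\big(|J|+\sqrt{2|J|x}\big).
\end{equation}
By Assumption \ref{a1}, for a predictable vector process $f$,
\begin{equation}\label{sizes}
\int f^\top dX\ \text{has size }C\sup_t\|f_t\|_1,\qquad\int f^\top d\beta\ \text{has size }Cs\sup_t\|f_t\|_{\max}.
\end{equation}

\begin{lemma}\label{lbasic}
Let $A$ and $A'$ have nonrandom sizes $\kappa$ and $\kappa'$ almost surely. Then whp, for all grid intervals $J$:
\begin{itemize}
\item[(i)] $\sup_t|\tilde A_t|\le C\kappa\eps$;
\item[(ii)] $\sum_J(\Delta_iA)^2\ge\frac14\qv A_J-C\kappa^2L^2/n$ and $\sum_J(\Delta_iA)^2+n\int_J\tilde A_t^2dt\le C(\qv A_J+\kappa^2L^2/n)$;
\item[(iii)] $|\sum_J\Delta_iA\Delta_iA'-\qv{A,A'}_J|\le C\kappa\kappa'\eps(|J|+L^2/n)^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is \eqref{size} with $x=CL$. Suppose first that there is no drift. By It\^o's formula,
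\[
\sum\nolimits_J(\Delta_iA)^2=\qv A_J+2\int_J\tilde A\,dA,\qquad n\int_J\tilde A_t^2dt=\int_Jn(\bar t-t)\big(d\qv A_t+2\tilde A_t\,dA_t\big).
\]
By (i), both martingale terms have bracket at most $C_1\kappa^2\eps^2\qv A_J$ whp. Apply \eqref{exp} with $w=(C_1\kappa^2\eps^2)^{-1}$ and $x=CL$. Both terms are then at most $\qv A_J/2+C\kappa^2L^2/n$ in absolute value. This gives (ii) with $1/2$ in place of $1/4$. The difference in (iii) equals $\int_J\tilde A\,dA'+\int_J\tilde A'\,dA$. By (ii), its bracket is at most $C(\kappa\kappa')^2(|J|+L^2/n)/n$, so \eqref{exp} gives (iii).

A drift changes $\tilde A_t$ by at most $\kappa/n$. Part (ii) then follows from $x^2/2-y^2\le(x+y)^2\le2x^2+2y^2$. The sum in (iii) changes by at most $C\kappa\kappa'\eps|J|$.
\end{proof}

\begin{lemma}\label{lpilot}
Let $L^2\le k_n\le n$. Then whp $\cD_b^j\le C(h\tau+k_n/n)$ for all $b$ and $j$. Under the $\ell_q$ condition of Theorem \ref{t5}(b), $\tau$ may be replaced by $s_{\omega,p}\tau^{2-q}$.
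\end{lemma}

\begin{proof}
The first $k_n$ increments contribute at most $Kk_n/n$. Let $i>k_n$ and $t\in(t_{i-1},t_i]$. Lemma \ref{lbasic}(iii) and Assumption \ref{a1}(a) give $\|\hat\Sigma_i-\Sigma_t\|_{\max}\le C\tau$ whp, uniformly in $i$ and $t$. For large $C_\tau$, the vector $\omega_t^j$ is therefore feasible in \eqref{pilot}. Hence $\|\hat\omega_i^j\|_1\le\|\omega_t^j\|_1\le K$, and $x=\hat\omega_i^j-\omega_t^j$ satisfies $\|\Sigma_tx\|_{\max}\le C\tau$. It follows that $|x|_t^2\le C\tau\|x\|_1\le C\tau$.

Also $\|x\|_{\max}\le K\|\Sigma_tx\|_{\max}\le C\tau$. With $S=\{l:|\Omega_{ljt}|>\tau\}$, the inequality between the $\ell_1$ norms gives $\|x\|_1\le2\|x_S\|_1+2\|(\omega_t^j)_{S^c}\|_1\le Cs_{\omega,p}\tau^{1-q}$. This proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Fix $b$ and $j$, and drop the superscript $j$. The condition on $R$ and the definitions of $g$ and $\eta$ give
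\begin{equation}\label{arith}
nh\ge L^4,\qquad R\eta\eps^2\le L^{-1/2},\qquad R^2L^2/n\le Rg\le hL^{-3/2},\qquad\eta h/n=g.
\end{equation}
Let $x_i=G_{b,i}e_j$, and define the potential
\[
\Psi(x)=\frac R\eta\log\sum_{l=1}^p2\cosh(\eta x_l).
\]
Then $\Psi(x)\ge R\|x\|_{\max}$, $\Psi(0)\le Rg$, and $u_i=-\nabla\Psi(x_{i-1})$. Put $y_i=u_i^\top\Delta_iX$ and $z_i=\hat\omega_i^\top\Delta_iX$, so that
\[
\xi_i:=x_i-x_{i-1}=(y_i+z_i)\Delta_iX-e_j/n.
\]
Let $(\pi_{il})_{l\le p}$ be the probability vector proportional to $\cosh(\eta x_{i-1,l})$. It is $\mathcal F_{t_{i-1}}$-measurable.

By Lemma \ref{lbasic}(i), whp $\max_i\|\Delta_iX\|_{\max}\le C\eps$. Then $\eta\|\xi_i\|_{\max}\le CR\eta\eps^2\le1$. The inequalities $e^v\le1+v+v^2$ for $|v|\le1$ and $\log(1+v)\le v$ yield
\begin{align}
\Psi(x_i)-\Psi(x_{i-1})&\le-u_i^\top\xi_i+R\eta\sum_l\pi_{il}\xi_{il}^2\notag\\
&\le-\tfrac12y_i^2-\big(y_iz_i-e_j^\top u_i/n\big)+3R\eta n^{-2}(F_i+1),\label{step}
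\end{align}
where $F_i=n^2z_i^2\sum_l\pi_{il}(\Delta_iX_l)^2$. In the second line we used $3R\eta\|\Delta_iX\|_{\max}^2\le1/2$.

We sum \eqref{step} over an initial grid interval $J=(T_{b-1},t_{i'}]$ of $J_b$. Put $\cU_J=\int_J|u_t|_t^2dt$. The following three bounds hold whp for all such $J$.

First, Lemma \ref{lbasic}(ii), \eqref{sizes}, and \eqref{arith} give $\sum_Jy_i^2\ge\cU_J/4-CRg$.

Second, $e_j^\top u_t=u_t^\top\Sigma_t\omega_t$. So Lemma \ref{lbasic}(iii) and the Cauchy--Schwarz inequality give
\[
\Big|\sum\nolimits_J\big(y_iz_i-e_j^\top u_i/n\big)\Big|\le\Big|\int_Ju_t^\top\Sigma_t(\hat\omega_t-\omega_t)\,dt\Big|+CRg\le\frac{\cU_J}{16}+4\cD_b+CRg.
\]

Third, the Burkholder--Davis--Gundy inequality gives $\E(F_i\mid\mathcal F_{t_{i-1}})\le C$. Also, whp $\max_iF_i\le\bar F:=CL^2$. Since $e^v\le1+2v$ on $[0,1]$,
\[
\E\exp\Big\{\sum\nolimits_{J_b}\min(F_i/\bar F,1)\Big\}\le\exp(Cnh/\bar F).
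\]
By Markov's inequality, whp $\sum_{J_b}F_i\le C(nh+L^3)\le Cnh$. The last terms in \eqref{step} therefore sum to at most $CR\eta h/n=CRg$.

Together these bounds give $R\|x_{i'}\|_{\max}+\cU_J/16\le4\cD_b+CRg$, which proves \eqref{bal}.

Under \eqref{tuning}, Assumption \ref{a1}(d) gives $\tau\le CL^{-3/2}$ and $nh\ge n^{2/3}L^{1/3}\ge cL^{17/3}$. Thus $R\ge1$ and $k_n/n\le ChL^{-3/2}$. By Lemma \ref{lpilot}, $\cD_b\le ChL^{-3/2}=CRg$. The remaining claims follow from \eqref{bal}.\qed

\subsection{Proof of Theorem \ref{t2}}

Define
\[
Q_t=\int_0^t\tilde X_v^\top d\beta_v+\int_0^t\tr\Gamma_v\,dv,\qquad N_J=\sum\nolimits_J\Theta_i^\top\Delta_iX\Delta_iZ,\qquad E_J=\sum\nolimits_J\Theta_i^\top\Delta_iX\Delta_iQ.
\]

\begin{lemma}\label{ldec}
For every $b\le m$,
\begin{equation}\label{dec}
U_b=|J_b|\bar\beta_b+G_b^\top\bar\beta_{b+1}+N_{J_b}-E_{J_b}-\int_0^1\Phi_{b,t}^\top d\beta_t,
\end{equation}
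where $\Phi_b$ is the predictable process
\[
\Phi_{b,t}=\begin{cases}G_{b,i-1}-(t-t_{i-1})\bI,&t\in(t_{i-1},t_i]\subset J_b,\\(T_{b+1}-t)G_b/|J_{b+1}|,&b<m,\ t\in J_{b+1},\\0,&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
The product rule for $\beta_t^\top\tilde X_t$ gives
\begin{equation}\label{dy}
\Delta_iY=\Delta_iX^\top\beta_{t_i}+\Delta_iZ-\Delta_iQ.
\end{equation}
By \eqref{imb}, $U_b-N_{J_b}+E_{J_b}=\sum_{J_b}\{\bI/n+(G_{b,i}-G_{b,i-1})^\top\}\beta_{t_i}$. Integration and summation by parts give
\begin{align*}
\sum\nolimits_{J_b}\beta_{t_i}/n&=|J_b|\bar\beta_b+\int_{J_b}(t-\underline t)\,d\beta_t,\\
\sum\nolimits_{J_b}(G_{b,i}-G_{b,i-1})^\top\beta_{t_i}&=G_b^\top\beta_{T_b}-\sum\nolimits_{J_b}G_{b,i-1}^\top\Delta_i\beta,\\
\beta_{T_b}&=\bar\beta_{b+1}-\int_{J_{b+1}}\frac{T_{b+1}-t}{|J_{b+1}|}\,d\beta_t\qquad(b<m).
\end{align*}
Since $\beta_{T_m}=\bar\beta_{m+1}$, the claim follows.
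\end{proof}

\begin{lemma}\label{lnoise}
Let Assumption \ref{a1} hold, let $1\le R\le\sqrt{nh}/L^2$, and suppose that \eqref{close} holds whp. Let $J$ be a block or $(0,1]$.
\begin{itemize}
\item[(i)] Whp, $\|N_J\|_{\max}\le C\eps(\sqrt{|J|}+R|J|)$ and $\|E_J\|_{\max}\le Cs|J|L/\sqrt n$.
\item[(ii)] Under Assumption \ref{a2}(a), whp $\|N_J\|_{\max}\le C\eps\sqrt{|J|}$. Moreover, for each $j$,
\[
e_j^\top N_{(0,1]}=\sum_i\Delta_iM^j\Delta_iZ+O_P(n^{-1/2}L^{-1/4}).
\]
\item[(iii)] Under Assumption \ref{a2}(b), whp $\|E_{(0,1]}\|_{\max}\le CsRL^{3/2}/n$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $j$ and drop the superscript. The martingale $D=\int(\theta-\omega)^\top\sigma\,dB$ has size $CR$, and whp $\qv D_J\le C|J|L^{-3/2}$. We have
\begin{equation}\label{nsplit}
e_j^\top N_J=\sum\nolimits_J\Delta_iM\Delta_iZ+\sum\nolimits_J\Delta_iD\Delta_iZ+\sum\nolimits_J\Delta_iZ\int_{t_{i-1}}^{t_i}\theta_t^\top\mu_t\,dt.
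\end{equation}
The first sum is at most $C\eps\sqrt{|J|}$ in absolute value, by Lemma \ref{lbasic}(iii). The second equals $\int_J\tilde D\,dZ+\int_J\tilde Z\,dD$. By Lemma \ref{lbasic}(i)--(ii) and \eqref{arith}, its bracket is whp at most
\[
Cn^{-1}(\qv D_J+R^2L^2/n)+C\eps^2\qv D_J\le CL^{-1/2}|J|/n.
\]
By \eqref{exp}, this sum is at most $C\eps\sqrt{|J|}$ whp, and it is $O_P(n^{-1/2}L^{-1/4})$.

The third sum is at most $CR|J|\eps$ whp. Under Assumption \ref{a2}(a), replacing $\mu_t$ by $\mu_{\underline t}$ changes it by at most $CR|J|\eps^2$. What remains is $n^{-1}\int_J\theta_t^\top\mu_{\underline t}\,dZ_t$, an integral of size $CR/n$. So the third sum is then at most $CRL\sqrt{|J|}/n\le CL^{-1}\sqrt{|J|/n}$ whp. This proves all claims on $N_J$.

Next, whp $\sup_t\|\tilde X_t\|_{\max}\le C\eps$. Also $\sum_j\max_l|\Gamma_{jlt}|\le Cs$ by Assumption \ref{a1}(b)--(c). Hence \eqref{size}--\eqref{sizes} give $\sup_t|\tilde Q_t|\le Cs\eps^2$ whp. Lemma \ref{lbasic}(ii) and \eqref{close} give $\sum_J(\theta_i^\top\Delta_iX)^2\le C|J|$. By the Cauchy--Schwarz inequality, $|e_j^\top E_J|\le Cs\eps^2\sqrt n|J|$, which completes (i).

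For (iii), let $\zeta_t=\theta_t^\top\tilde X_t$ and $\Gamma_t^*=(\tr\Gamma_t)\bI+\Gamma_t$. The product rule for $\zeta_t\tilde Q_t$ gives
\[
e_j^\top E_{(0,1]}=\int_0^1\zeta_t\tilde X_t^\top d\beta_t+\int_0^1\tilde Q_t\theta_t^\top dX_t+\int_0^1\tilde X_t^\top\Gamma_t^*\theta_t\,dt.
\]
The first two integrals have size $CsR\eps^2$ whp. Assumption \ref{a2}(b) gives $\|(\Gamma_t^*-\Gamma_{\underline t}^*)\theta_t\|_1\le CsR\eps$. So the third integral is within $CsR\eps^2$ of
\[
\int_0^1\tilde X_t^\top\Gamma_{\underline t}^*\theta_t\,dt=\int_0^1(\bar t-t)(\Gamma_{\underline t}^*\theta_t)^\top dX_t,
\]
and the integral on the right has size $CsR/n$. Now apply \eqref{size} with $x=CL$.
\end{proof}

An average of vectors in an $\ell_\delta$-ball need not lie in that ball. The next lemma shows that the block averages are nevertheless sparse in aggregate. Let $S_b=\{l:|\beta_{lT_{b-1}}|>r\}$ for $b\le m$, and let $S_{m+1}=\emptyset$. Then $|S_b|\le sr^{-\delta}$.

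\begin{lemma}\label{ltanaka}
Let $h=h_n$. There is a predictable $\phi$ with $\sup_t\|\phi_t\|_{\max}\le1$ such that
\[
\sum_{b=1}^{m+1}\|(\bar\beta_b)_{S_b^c}\|_1\le Cs+\Xi,\qquad\text{where }\Xi=\int_0^1\phi_t^\top d\beta_t.
\]
\end{lemma}

\begin{proof}
Tanaka's formula gives $d|\beta_{lt}|=\sgn(\beta_{lt})\,d\beta_{lt}+d\Lambda_{lt}$, where the local time $\Lambda_l$ is nondecreasing and starts at zero. Averaging $|\beta_{lt}|$ over $J_b$, we obtain
\[
|\bar\beta_{bl}|\le|\beta_{lT_{b-1}}|+\int_{J_b}\frac{T_b-t}{|J_b|}\sgn(\beta_{lt})\,d\beta_{lt}+\Lambda_{lT_b}-\Lambda_{lT_{b-1}}.
\]
Sum over $l\notin S_b$ and $b\le m$. By \eqref{sparse}, the first terms add up to at most $msr^{1-\delta}\le s$. The local time increments add up to at most
\[
\sum_l\Lambda_{lT_m}\le\|\beta_{T_m}\|_1-\sum_l\int_0^1\sgn(\beta_{lt})\,d\beta_{lt}.
\]
Finally, $\|\bar\beta_{m+1}\|_1=\|\beta_{T_m}\|_1\le Ks$. The claim follows with
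\[
\phi_{lt}=\sgn(\beta_{lt})\big\{\mathbf 1(l\notin S_b)(T_b-t)/|J_b|-1\big\},\qquad t\in J_b.
\]
This process is predictable because $S_b$ is $\mathcal F_{T_{b-1}}$-measurable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Under \eqref{tuning}, we have $g=rh$, $sg=\rho/\sqrt n$, and $sh=\rho\sqrt{h/L}\to0$. By Theorem \ref{t1}, whp $\sup_{b,t}\|\Phi_{b,t}\|_{\max}\le Cg$. Each $\Phi_b$ is supported on an interval of length at most $8h$. So by \eqref{size}--\eqref{sizes}, the integral in \eqref{dec} has max norm at most $Csg\sqrt{hL}=C\rho g$. Lemma \ref{lnoise} gives $\|N_{J_b}\|_{\max}\le Cg$ and $\|E_{J_b}\|_{\max}\le CshL/\sqrt n=C\rho g$. Since $\rho\le K$, the sequence $(\bar\beta_b)$ is whp feasible in \eqref{lp} for large $C_\lambda$.

Put $w_b=\hat\beta_b-\bar\beta_b$ and $H=\sum_{b\le m+1}\|w_b\|_1$. Subtracting the two sets of constraints gives
\[
\|w_b\|_{\max}\le Cr(1+\|w_{b+1}\|_1),\qquad b\le m.
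\]
Optimality gives $\sum_b\|\hat\beta_b\|_1\le\sum_b\|\bar\beta_b\|_1$. Together with Lemma \ref{ltanaka}, this yields
\[
H\le2\sum_{b\le m}\|(w_b)_{S_b}\|_1+2\sum_{b\le m+1}\|(\bar\beta_b)_{S_b^c}\|_1\le Csh(m+H)+Cs+2|\Xi|.
\]
Since $mh\le1$ and $sh\to0$, we conclude that whp
\begin{equation}\label{H}
H\le C(s+|\Xi|).
\end{equation}
By \eqref{size}--\eqref{sizes}, $H=O_P(s)$, and whp $H\le Cs\sqrt L$.

Summing \eqref{dec} over $b$ gives
\begin{equation}\label{final}
\hat{I\beta}-I\beta=N_{(0,1]}-E_{(0,1]}-\int_0^1\sum_b\Phi_{b,t}^\top d\beta_t-\sum_bG_b^\top w_{b+1}.
\end{equation}
By Lemma \ref{lnoise}, the first two terms have max norm at most $C\eps$ and $C\rho/(L\sqrt n)$, respectively. At most two of the $\Phi_{b,t}$ are nonzero at any $t$, so each coordinate of the third term has size $Csg$. The fourth term has max norm at most $CgH$. Thus the last two terms are whp at most $Csg\sqrt L=C\rho\eps$ in max norm, and any one of their coordinates is $O_P(\rho/\sqrt n)$. This proves the max norm bound.

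Finally, suppose that an estimator has max norm error at most $x$, and threshold it at $2x$. A retained coordinate has $|I\beta_j|\ge x$ and error at most $x$. A discarded coordinate has error $|I\beta_j|\le3x$. In both cases the error is at most $3\min(|I\beta_j|,x)\le3|I\beta_j|^\delta x^{1-\delta}$. Summing over $j$ and using \eqref{sparse} gives the $\ell_1$ bound.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

For the variance estimator, we need to bound the movement of $\beta$ in $\ell_1$ norm.

\begin{lemma}\label{lmove}
We have $n^{-1}\sum_b\sum_{J_b}\E\|\beta_{t_i}-\bar\beta_b\|_1^2\le Cs^2h$.
\end{lemma}

\begin{proof}
Let $F(x)=\sum_l|x_l|^{2-\delta}$. Take $x,y$ in the $\ell_\delta$-ball of \eqref{sparse}, and put $z_l=\max(|x_l|,|y_l|)^\delta$, so that $\sum_lz_l\le2s$. The second derivative of $|v|^{2-\delta}$ is at least $(1-\delta)|v|^{-\delta}$ for $v\ne0$. Taylor's formula and the Cauchy--Schwarz inequality give
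\[
F(y)-F(x)-\nabla F(x)^\top(y-x)\ge\frac{1-\delta}2\sum_{l:z_l>0}\frac{(y_l-x_l)^2}{z_l}\ge\frac{1-\delta}{4s}\|y-x\|_1^2.
\]
For $v\le t$, the vector $\nabla F(\beta_v)$ is $\mathcal F_v$-measurable and has bounded entries. Hence $|\E\nabla F(\beta_v)^\top(\beta_t-\beta_v)|\le C_1s(t-v)$. With $\varphi(t)=\E F(\beta_t)+C_1st$, it follows that
\[
\E\|\beta_t-\beta_v\|_1^2\le Cs\{\varphi(t)-\varphi(v)\}.
\]
In particular, $\varphi$ is nondecreasing, and $0\le\varphi\le Cs$. By Jensen's inequality, each term in block $b$ is at most $Cs\{\varphi(T_b)-\varphi(T_{b-1})\}$. A block has at most $4nh$ terms, so the sum telescopes to the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The expansion \eqref{expansion} follows from \eqref{final}, the bounds after it, and Lemma \ref{lnoise}(ii). The products $\Delta_iM^j\Delta_iZ$ are martingale differences with second moments $O(n^{-2})$, so the leading term is $O_P(1)$.

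Now let $\rho\to0$. By \eqref{dy}, the residual in \eqref{var} differs from $\Delta_iZ$ by $(\beta_{t_i}-\bar\beta_b-w_b)^\top\Delta_iX-\Delta_iQ$. The sum of the squares of these differences is whp at most
\[
C\eps^2\sum_b\sum\nolimits_{J_b}\|\beta_{t_i}-\bar\beta_b\|_1^2+CLhH^2+Cns^2\eps^4=O_P(s^2hL)=O_P(\rho^2).
\]
Here we used Lemma \ref{lmove}, \eqref{H}, and $L\le nh$. The weights $|e_j^\top\hat\omega_i^j|$ are bounded and predictable, and $\sum_i(\Delta_iZ)^2=O_P(1)$. Therefore
\[
\hat V_j=\sum_i|e_j^\top\hat\omega_i^j|(\Delta_iZ)^2+o_P(1)=\int_0^1|e_j^\top\hat\omega_t^j|\nu_t^2\,dt+o_P(1).
\]
We have $|e_j^\top\hat\omega_t^j-\Omega_{jjt}|\le\sqrt K|\hat\omega_t^j-\omega_t^j|_t$, and whp $\sum_b\cD_b^j\le CL^{-3/2}$. Hence $\hat V_j-V_j=o_P(1)$. It remains to find the limit of the leading term in \eqref{expansion}.

In case (i), the martingales $M^j$ and $Z$ are orthogonal and have nonrandom brackets. They are thus independent Gaussian processes with independent increments. Since $\|\Omega_t-\Omega_v\|_{\max}\le K^2\|\Sigma_t-\Sigma_v\|_{\max}$, the leading term has variance $V_j+O(n^{-\alpha})$. The fourth moments of its summands add up to $O(1/n)$. Lyapunov's theorem gives \eqref{clt}.

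In case (ii), write $\omega^{(n)}$, $\Omega^{(n)}$, and $M^{(n)}$ for $\omega^j$, $\Omega$, and $M^j$ in the $n$th model. For $n\le n'$, pad $\omega^{(n)}$ with zeros. Expanding the square in model $n'$ gives, almost everywhere,
\[
|\omega_t^{(n')}-\omega_t^{(n)}|_t^2=\Omega_{jjt}^{(n')}-\Omega_{jjt}^{(n)}.
\]
Thus $\Omega_{jjt}^{(n)}$ increases to a limit $\Omega_{jjt}^\infty\le K$. Moreover, $M^{(n)}$ converges in $L^2$ to a continuous martingale $M^\infty$, which is orthogonal to $Z$ and has bracket density $\Omega_{jjt}^\infty$. The martingale $D=M^{(n)}-M^\infty$ has size $\sqrt K$, so
\[
n\E\Big(\sum_i\Delta_iD\Delta_iZ\Big)^2\le n\sum_i\{\E(\Delta_iD)^2\}^{1/2}\{\E(\Delta_iD)^2(\Delta_iZ)^4\}^{1/2}\le C(\E\qv D_1)^{1/2}\to0.
\]
We use the following special case of \citet[Theorem 5.4.2]{jacod}. If $A$ and $A'$ are orthogonal continuous martingales with bounded bracket densities $v_t$ and $v_t'$, then $\sqrt n\sum_i\Delta_iA\Delta_iA'$ converges stably in law to $(\int_0^1v_tv_t'dt)^{1/2}$ times an independent standard normal variable. Apply it to $M^\infty$ and $Z$. Since $V_j\to\int_0^1\Omega_{jjt}^\infty\nu_t^2dt>0$ a.s., stable convergence gives \eqref{clt}.
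\end{proof}

\subsection{Proof of Theorem \ref{t4}}

\textbf{Part (a).} Take $h=h_n$ and the blocks $J_b$ of Section \ref{sec3}. Let $c_0\le1/6$ be a small constant, and put
\[
s'=\lfloor s/4\rfloor,\qquad N_0=\lfloor r^{-\delta}\rfloor,\qquad N=s'N_0.
\]
Then $sr^{-\delta}/16\le N\le s'r^{-\delta}$ and $Nr\le sh\le h^{1/4}\to0$. In particular, $N\le1/r\le\sqrt n$. Choose $N$ disjoint groups in $\{2,\dots,p\}$, each of size $p'=\lfloor(p-1)/N\rfloor\ge p/(4N)$. For every block and every group, select one coordinate uniformly at random, all independently.

Given the selection, define $\gamma_t\in\mathbb R^p$ as follows. On $J_b$, the unselected coordinates are zero. The groups are arranged in $N_0$ fixed batches of $s'$ groups each. At the start of the first half of $J_b$, the selected coordinates rise from $0$ to $c_0r$ at unit speed, one batch after another. At the end of that half they return to zero in the same way. On the second half, the path is repeated with the opposite sign.

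The ramps take time $2N_0c_0r\le h/3$ in each half. Hence $f_t=\|\gamma_t\|_2^2$ equals $Nc_0^2r^2$ on at least a third of $[0,1]$. The function $f$ does not depend on the selection. At most $s'$ coordinates of $\gamma$ move at any time. Moreover, $\|\gamma_t\|_1$, $f_t$, and $|\dot f_t|$ are all at most $2Nr=o(1)$.

Consider the model with $X_0=0$, $Y_0=0$, $\mu=0$, and
\[
\Sigma_t=\bI+e_1\gamma_t^\top+\gamma_te_1^\top,\qquad\beta_t=\frac{\gamma_t-f_te_1}{1-f_t},\qquad\nu_t^2=1-\frac{f_t}{1-f_t}.
\]
We check that it belongs to $\cP(s)$. The entries of $\Sigma_t$ are $1$-Lipschitz. Its inverse is
\[
\Omega_t=\bI-e_1e_1^\top+(e_1-\gamma_t)(e_1-\gamma_t)^\top/(1-f_t),
\]
so $\|\Omega_t\|_1\le2$. We have $|\beta_{1t}|\le1$ and $|\beta_{lt}|\le2|\gamma_{lt}|\le r$ for $l\ge2$, so $\sum_l|\beta_{lt}|^\delta\le1+s'\le s$. Also $|\dot\beta_{1t}|\le1$ and $|\dot\beta_{lt}|\le2|\dot\gamma_{lt}|+|\gamma_{lt}|\le3$ for $l\ge2$. Hence $\sum_l|\dot\beta_{lt}|^\delta\le1+3s'\le s$ and $\|\dot\beta_t\|_1\le3s$. Finally, the sign reversal gives $I\beta=-\vartheta e_1$, where
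\[
1\ge\vartheta=\int_0^1\frac{f_t}{1-f_t}\,dt\ge\frac{Nc_0^2r^2}3\ge\frac{c_0^2}{48}\frac{\rho}{\sqrt n}.
\]
So both parts of \eqref{sparse} hold. Let $P_\gamma$ be the law of the data, and let $\bar P$ be its average over the selection. Let $P_0$ correspond to $\gamma=0$, for which $I\beta=0$.

We show that $\bar P$ and $P_0$ cannot be distinguished. Regard $\gamma_t$ as a vector in $\mathbb R^{p+1}$, and let $z=e_1+e_{p+1}$. Since $\Sigma_t\beta_t=\gamma_t$ and $\beta_t^\top\Sigma_t\beta_t+\nu_t^2=1$, the spot covariance of $(X,Y)$ is $\bI+z\gamma_t^\top+\gamma_tz^\top$. Thus the increments, multiplied by $\sqrt n$, are independent $N(0,\bI+A_i)$ vectors, where
\[
A_i=z\bar\gamma_i^\top+\bar\gamma_iz^\top,\qquad\bar\gamma_i=n\int_{t_{i-1}}^{t_i}\gamma_t\,dt.
\]
Let $\gamma'$ come from a second, independent selection. Since $z$ is orthogonal to $\bar\gamma_i$ and $\bar\gamma_i'$, we have $A_iA_i'=2\bar\gamma_i(\bar\gamma_i')^\top+(\bar\gamma_i^\top\bar\gamma_i')zz^\top$. Gaussian integration gives
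\[
\int\frac{dP_\gamma\,dP_{\gamma'}}{dP_0}=\prod_i\det(\bI-A_iA_i')^{-1/2}=\prod_i(1-2\bar\gamma_i^\top\bar\gamma_i')^{-1}\le\exp\Big(4\sum_i\bar\gamma_i^\top\bar\gamma_i'\Big),
\]
because $0\le\bar\gamma_i^\top\bar\gamma_i'\le1/4$. Each pair of a block and a group on which the selections agree adds at most $16nhc_0^2r^2=16c_0^2L$ to the exponent. The number of such pairs is binomial with parameters $mN$ and $1/p'$. Also $mN^2\le(sh)^2/(hr^2)\le n\sqrt h$. Using $p\ge n$ and $32c_0^2<1$, we obtain
\[
\log\{1+\chi^2(\bar P,P_0)\}\le\frac{mN}{p'}(np)^{16c_0^2}\le4n\sqrt h\,p^{32c_0^2-1}\le4\sqrt h\,n^{32c_0^2}.
\]
By Assumption \ref{a1}(d), $h$ is at most a fixed negative power of $n$. So the right side tends to zero for small $c_0$, and the total variation distance between $\bar P$ and $P_0$ vanishes. For every estimator $\hat T$,
\[
P_0(\hat T\le-\vartheta/2)+\bar P(\hat T>-\vartheta/2)\ge1-o(1).
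\]
One of the two terms is at least $1/2-o(1)$. If it is the second, some $P_\gamma$ gives that event at least the same probability. This proves (a) with $c=c_0^2/96$.

\medskip\noindent
\textbf{Part (b).} This is the standard argument for constant coefficients; compare \citet{raskutti}. Take $\Sigma_t=\bI$, $\nu_t=1$, and $N=\lfloor s\eps^{-\delta}\rfloor$. Since $h_n\ge\eps^{1-\delta}$, we have $N\le1/\eps\le\sqrt p$. Choose $N$ disjoint groups of $\lfloor\sqrt p\rfloor$ coordinates. Let $\beta$ be constant in time, equal to $c_0\eps$ at one uniformly chosen coordinate of each group, and zero elsewhere. These models lie in $\cP(s)$.

Two laws that differ in one group have Kullback--Leibler divergence $c_0^2L\le2c_0^2\log p$. Condition on the other groups and apply Fano's inequality. For small $c_0$, the largest entry of $\hat T$ in a given group misses the chosen coordinate with probability at least $1/2$. Hence at least $N/4$ groups are missed with probability at least $1/3$. Each missed group contains a coordinate with error at least $c_0\eps/2$. This proves (b).\qed

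\subsection{Proof of Theorem \ref{t5}}

Here $m=1$, $g=\eps$, and $\bar\beta_1=I\beta$. By Lemma \ref{lpilot}, whp $\max_j\cD_1^j\le Cd$, where $d=L^{-3/2}$ in (a) and $d=d_n$ in (b). For (b), we used $\tau\asymp\eps^{1/2}$, $k_n/n\asymp\eps$, and $s_{\omega,p}\ge1/K$. In both cases $d\le CL^{-3/2}$. Thus \eqref{bal} and \eqref{arith} give \eqref{close}, together with $\max_i\|G_{1,i}\|_{\max}\le C(\eps+d/R)$.

Insert this into \eqref{dec}. Using $\|\bar\beta_2\|_1\le Ks$, \eqref{size}--\eqref{sizes}, and Lemma \ref{lnoise}(i), we obtain whp
\[
\|U_1-I\beta\|_{\max}\le\|N_{(0,1]}\|_{\max}+Cb_n'+Cs\sqrt L\,d/R.
\]
In (a), $d/R=\eps$, and $\|N_{(0,1]}\|_{\max}\le C\eps$ by Lemma \ref{lnoise}(ii). In (b), Lemma \ref{lnoise}(i) and the choice of $R$ give
\[
\|N_{(0,1]}\|_{\max}\le CR\eps\le C\big(\eps+\sqrt{b_n'd_n}\big),\qquad s\sqrt L\,d_n/R\le\sqrt{b_n'd_n}+b_n'L^{3/2}d_n.
\]
Both max norm bounds follow. The $\ell_1$ bounds follow from the last paragraph of the proof of Theorem \ref{t2}.\qed

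\end{document}
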